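\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\DeclareMathOperator{\fl}{fl}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dev}{dev}
\DeclareMathOperator{\adj}{adj}
\DeclareMathOperator{\diag}{diag}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\inner}[2]{\langle #1,#2\rangle}
\newcommand{\T}{\mathsf T}
\newcommand{\K}{\mathbb K}
\newcommand{\mA}{\mathbf A}
\newcommand{\mB}{\mathbf B}
\newcommand{\mC}{\mathbf C}
\newcommand{\mD}{\mathbf D}
\newcommand{\mE}{\mathbf E}
\newcommand{\mF}{\mathbf F}
\newcommand{\mI}{\mathbf I}
\newcommand{\mJ}{\mathbf J}
\newcommand{\mM}{\mathbf M}
\newcommand{\mQ}{\mathbf Q}
\newcommand{\mR}{\mathbf R}
\newcommand{\mS}{\mathbf S}
\newcommand{\mU}{\mathbf U}
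\newcommand{\mX}{\mathbf X}
\newcommand{\pp}{\mathfrak p}

\title{Backward stable closed-form evaluation of the eigenvalues\\ of arbitrary $3\times3$ and $4\times4$ matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The closed-form eigenvalue algorithm of Habera and Zilian for nonsymmetric $3\times3$ matrices uses the trace, the deviatoric invariants $J_2$ and $J_3$, and the discriminant $\Delta$. Its stability was proved only for the trace and $J_2$, and it loses accuracy when the eigenbasis is ill-conditioned. We give closed-form algorithms for $J_2$, $J_3$, $\Delta$ and the eigenvalues that are backward stable for every real or complex $3\times3$ matrix, including defective ones. The backward error is real for real data. We also prove forward error bounds for the earlier algorithms, up to powers of the condition number $\kappa$ of the eigenbasis. For $J_3$ they lose a factor $\kappa^2$, and we show that no algorithm using only addition, subtraction, multiplication and comparisons can do better when rounding errors are treated as independent. Finally, we obtain a backward stable closed-form algorithm for every $4\times4$ matrix, with a complex backward error. All results are in the standard model of floating-point arithmetic without overflow or underflow. The constants in the upper bounds are absolute, but we do not compute them.
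\end{abstract}

\noindent\textbf{Keywords:} eigenvalues, $3\times3$ matrices, backward stability, matrix invariants, discriminant

\section{Introduction and motivation}

Let $\mS=\dev\mA$ be the traceless part of a $3\times3$ matrix $\mA$, and set
\[
I_1=\tr\mA,\qquad J_2=\tfrac12\tr\mS^2,\qquad J_3=\det\mS,\qquad \Delta=4J_2^3-27J_3^2 .
\]
The characteristic polynomial of $\mS$ is $\chi_\mS(t)=t^3-J_2t-J_3$. If $\mA$ is real and $\Delta\ge0$, its eigenvalues are $\lambda_k=I_1/3+z_k$, where
\begin{equation}\label{eq:trig}
z_k=2\sqrt{J_2/3}\,\cos\frac{\varphi+2\pi k}{3},\qquad
\varphi=\operatorname{atan2}\bigl(\sqrt{27\Delta},\,27J_3\bigr)\in[0,\pi],\qquad k=1,2,3 .
\end{equation}
In all other cases Cardano's formula applies. The numerical difficulty is that small errors in the coefficients of $\chi_\mS$ need not correspond to a small change of $\mA$.

For symmetric matrices, the trigonometric solution was used by Smith \cite{Smith}, and its loss of accuracy is documented by Kopp \cite{Kopp}. Blinn \cite{Blinn} attributes the arctangent form of the angle to La Porte. Scherzinger and Dohrmann \cite{SD} compute the isolated eigenvalue and deflate. Harari and Albocher \cite{HA} evaluate $\Delta$ as a sum of squares.

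For nonsymmetric matrices, Habera and Zilian \cite{HZ21} derived a sum-of-products formula for $\Delta$ from work of Parlett \cite{Parlett}. Their later paper \cite{HZ} is the closest to ours. It introduces backward stability relative to $\norm{\dev\mA}$ and proves it for an algorithm for $J_2$, which gives the forward bound of \cite[Theorem 3]{HZ}. For $J_3$, $\Delta$ and the eigenvalues it derives the bounds that a stable algorithm would have to satisfy. In its experiments the proposed algorithms meet these bounds for well-conditioned eigenbases and violate them for ill-conditioned ones. A proof for the well-conditioned case is left open. We know of no later work that settles either case.

We settle both. Our main result, Theorem~\ref{thm:eig}, is a closed-form algorithm whose three outputs are the exact eigenvalues of a single matrix $\mA+\mE$ with
\[
\norm\mE\le Cu\norm\mA ,
\]
where $u$ is the unit roundoff and $C$ is an absolute constant. Nothing is assumed about $\mA$: it may be defective or have nonreal eigenvalues. The algorithm keeps formula \eqref{eq:trig} and changes the evaluation of the invariants. By Theorem~\ref{thm:inv}, the computed $J_2$, $J_3$ and $\Delta$ belong, up to relative errors $O(u)$, to one common matrix at distance $O(u\norm{\dev\mA})$ from $\mA$. Both theorems rest on a description, sharp up to constants, of the characteristic polynomials of all matrices near $\mS$ (Theorem~\ref{thm:pert}).

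Section~\ref{sec:divfree} returns to the algorithms of \cite{HZ}. For real diagonalizable matrices with real spectrum, we prove the bounds observed there, up to powers of the condition number $\kappa$ of the eigenbasis. We then show that, with independent rounding errors, the factor $\kappa^2$ lost in $J_3$ is unavoidable for algorithms that do not divide. Section~\ref{sec:four} extends the main result, with a complex backward error, to order four. This is the largest order for which formulas in radicals exist.

Algorithms for general order, such as the QR algorithm or the methods with proved backward error in \cite{BGKS,Colbrook}, refine their answer until a tolerance is met. Here the number of operations is bounded independently of the matrix and of $u$. In IEEE arithmetic one could also reach this goal by simulating several times the working precision \cite{Dekker}. We use working precision only, and no property of the arithmetic beyond the model below.

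\section{Numerical stability}

Let $\K$ be $\mathbb R$ or $\mathbb C$. We use the Frobenius norm $\norm\cdot$ and the inner product $\inner{\mX}{\mathbf Y}=\sum X_{ij}\overline{Y_{ij}}$. The notations $x\lesssim y$ and $x=O(y)$ mean $|x|\le Cy$ with an absolute constant $C$, and $x\asymp y$ means $x\lesssim y\lesssim x$. No higher-order terms are hidden. For polynomials, $O(\cdot)$ applies to each coefficient.

Real operations satisfy
\[
\fl(x\mathbin{\rm op}y)=(x\mathbin{\rm op}y)(1+\delta),\qquad |\delta|\le u,\qquad {\rm op}\in\{+,-,\times,/\}.
\]
We exclude overflow and underflow and assume that $u$ is below a sufficiently small absolute constant. Complex operations then have relative error $O(u)$ \cite[Lemma 3.5]{Higham}. We assume that square and cube roots have relative error $O(u)$ with respect to some exact root, and that $\cos$ and $\operatorname{atan2}$ have absolute error $O(u)$. Hats mark computed quantities.

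Following \cite{HZ}, an algorithm for an invariant $F$ is \emph{backward stable in the relative deviatoric sense} if $\widehat F=F(\mA+\mE)$ with $\norm{\dev\mE}\lesssim u\norm{\dev\mA}$. The Jacobian of $F$ is denoted by $\mJ_F$. In particular $\mJ_{J_3}=\dev(\mS^2)^\T$.

As in \cite{HZ}, we form the deviator of a matrix of order $n\le4$ from diagonal differences, $S_{ii}=\frac1n\sum_j(A_{ii}-A_{jj})$. Since $A_{ii}-A_{jj}=S_{ii}-S_{jj}$, we have
\begin{equation}\label{eq:dev}
\widehat\mS=\mS+O(u\norm\mS),\qquad \widehat I_1=I_1+O\bigl(u(|I_1|+\norm\mS)\bigr).
\end{equation}
Thus $\widehat\mS=0$ exactly when $\mS=0$. In that case all algorithms return zero for the deviatoric quantities. Otherwise the algorithms and the error model are invariant under scaling, so in proofs we assume $\norm\mS=1$.

Small forward errors in eigenvalues can be turned into backward errors.

\begin{lemma}\label{lem:schur}
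Let $\mX\in\K^{n\times n}$, $n\le4$, have eigenvalues $z_k$, and let $|z_k'-z_k|\le\varepsilon$. If $\K=\mathbb R$, suppose that real $z_k$ correspond to real $z_k'$ and nonreal conjugate pairs to conjugate pairs. Then the $z_k'$ are the eigenvalues of $\mX+\mE$ for some $\mE\in\K^{n\times n}$ with $\norm\mE\lesssim\varepsilon$.
\end{lemma}

\begin{proof}
We change the diagonal blocks of a Schur form over $\K$. Only real $2\times2$ blocks need comment. Such a block is $a\mI+\tau\left[\begin{smallmatrix}0&1\\-1&0\end{smallmatrix}\right]+\boldsymbol\Sigma$, where $\boldsymbol\Sigma$ is symmetric with eigenvalues $\pm\sigma$. Its eigenvalues are $a\pm i\beta$ with $\beta^2=\tau^2-\sigma^2$. To obtain $a'\pm i\beta'$, replace $a$ by $a'$ and $\tau$ by $\operatorname{sign}(\tau)\sqrt{\beta'^2+\sigma^2}$. The change in $\tau$ is at most $|\beta'-\beta|$.
\end{proof}

\section{Characteristic polynomial}

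This section determines which errors in $\chi_\mS$ are harmless. For companion matrices, the first-order effect of a matrix perturbation on the coefficients is studied in \cite{EM}. We need the converse direction, uniformly near matrices with a two-dimensional eigenspace. Our tool is a normal form in the spirit of Arnold's versal deformations \cite{Arnold}.

\begin{lemma}\label{lem:pivot}
Let $\mS\in\K^{n\times n}$, $n\in\{3,4\}$, be traceless with $\norm\mS=1$. One of the vectors $\mathbf v=\mathbf e_i$ and $\mathbf v=(\mathbf e_i+\mathbf e_j)/\sqrt2$, $i\neq j$, satisfies $\norm{(\mI-\mathbf v\mathbf v^*)\mS\mathbf v}\gtrsim1$. Consequently there is a unitary $\mQ\in\K^{n\times n}$ with $\mQ^*\mS\mQ=\rho\mM$, where $|\rho|\asymp1$ and
\begin{equation}\label{eq:M}
\mM=\begin{bmatrix}a&c&\mathbf r^\T\\ 1&a'&\mathbf s^\T\\ \mathbf 0&\mathbf h&\mD\end{bmatrix},\qquad \mD\in\K^{(n-2)\times(n-2)} .
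\end{equation}
\end{lemma}

\begin{proof}
The maximum of $\norm{(\mI-\mathbf v\mathbf v^*)\mS\mathbf v}$ over these vectors is a seminorm in $\mS$. It vanishes only if all of them are eigenvectors, that is, only on multiples of $\mI$. It is therefore a norm on traceless matrices, and equivalent to $\norm\cdot$. Take the maximizing $\mathbf v$ and the normalized vector $(\mI-\mathbf v\mathbf v^*)\mS\mathbf v$ as the first two columns of $\mQ$.
\end{proof}

\begin{lemma}\label{lem:form}
Let $\mM$ have the form \eqref{eq:M} with $\norm\mM\lesssim1$, and put
\[
q(t)=(t-a)(t-a')-c-\mathbf s^\T\mathbf h,\qquad \mathbf b^\T=\mathbf r^\T+\mathbf s^\T(\mD-a\mI).
\]
Then
\begin{equation}\label{eq:chi}
\chi_\mM(t)=q(t)\det(t\mI-\mD)-\mathbf b^\T\adj(t\mI-\mD)\,\mathbf h .
\end{equation}
For $\varepsilon\lesssim1$, any change of size $O(\varepsilon)$ in $\mathbf b$, $\mathbf h$, $\mD$ and the two lower coefficients of $q$ is produced by a change of size $O(\varepsilon)$ in $\mM$. If $n=3$, so that $\mathbf b,\mathbf h,\mD$ are scalars $b,h,d$, then
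\begin{equation}\label{eq:adjM}
\norm{\adj(d\mI-\mM)}\lesssim|q(d)|+|b|+|h| .
\end{equation}
\end{lemma}

\begin{proof}
Add to the first row of $t\mI-\mM$ the second row times $t-a$, and $\mathbf s^\T$ times the last block row. The result is
\[
\begin{bmatrix}0&q(t)&-\mathbf b^\T\\ -1&t-a'&-\mathbf s^\T\\ \mathbf 0&-\mathbf h&t\mI-\mD\end{bmatrix}.
\]
Expansion along the first column gives \eqref{eq:chi}. Given new values of $q,\mathbf b,\mathbf h,\mD$, keep $a'$ and $\mathbf s$, and solve successively for $a$, $c$ and $\mathbf r$. These are polynomial functions of bounded data, which proves the second claim.

For $n=3$ and $t=d$, the first and third rows above are $O(|q(d)|+|b|+|h|)$. The row operations have a bounded inverse, so $d\mI-\mM$ is this close to a bounded matrix of rank one. This gives \eqref{eq:adjM}.
\end{proof}

From now until Section~\ref{sec:four}, $n=3$. Define
\begin{equation}\label{eq:mu}
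\mu_0=-\frac{\inner{\mS^2}{\mS}}{\inner\mS\mS},\qquad \mR=\dev(\mS^2)+\mu_0\mS,\qquad \eta=\norm\mR .
\end{equation}
Thus $\mR$ is the component of $\mS^2$ orthogonal to $\mI$ and $\mS$. If $\mS$ has a two-dimensional eigenspace, then $\eta=0$ and $\mu_0$ is the corresponding eigenvalue.

\begin{lemma}\label{lem:adj}
If $\norm\mS=1$ and $|t|\lesssim1$, then
\[
\norm{\adj(t\mI-\mS)}\asymp\norm{\dev\adj(t\mI-\mS)}=\bigl(\eta^2+|t-\mu_0|^2\bigr)^{1/2}.
\]
\end{lemma}

\begin{proof}
By the Cayley--Hamilton theorem, $\adj(t\mI-\mS)=\mS^2+t\mS+(t^2-J_2)\mI$. Write this as $\mX+\beta\mI$ with $\mX=\mR+(t-\mu_0)\mS$ traceless. The equality in the lemma follows from $\inner\mR\mS=0$. Taking the inner product of $(t\mI-\mS)(\mX+\beta\mI)=\chi_\mS(t)\mI$ with $\mS$ gives $\beta=\inner{(t\mI-\mS)\mX}{\mS}=O(\norm\mX)$.
\end{proof}

For $\norm\mS=1$, call a polynomial $p(t)=p_2(t-\mu_0)^2+p_1(t-\mu_0)+p_0$ \emph{$\varepsilon$-admissible} if
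\[
|p_2|\le\varepsilon,\qquad |p_1|\le\varepsilon,\qquad |p_0|\le\varepsilon(\eta+\varepsilon).
\]
A sum of two $O(\varepsilon)$-admissible polynomials is $O(\varepsilon)$-admissible. The property is also unaffected if the center $\mu_0$ is moved by $O(\varepsilon)$.

\begin{theorem}\label{thm:pert}
Let $\mS\in\K^{3\times3}$ be traceless with $\norm\mS=1$, and let $0<\varepsilon\le1$.
\begin{enumerate}
\item[(i)] If $\norm\mE\le\varepsilon$, then $\chi_{\mS+\mE}-\chi_\mS$ is $O(\varepsilon)$-admissible.
\item[(ii)] If $p\in\K[t]$ is $\varepsilon$-admissible, then $\chi_\mS+p=\chi_{\mS+\mE}$ for some $\mE\in\K^{3\times3}$ with $\norm\mE\lesssim\varepsilon$.
\end{enumerate}
\end{theorem}

\begin{proof}
(i) All coefficients change by $O(\varepsilon)$. With $\mB=\mu_0\mI-\mS$, Lemma~\ref{lem:adj} gives
\[
p_0=\det(\mB-\mE)-\det\mB=-\tr(\adj(\mB)\mE)+O(\varepsilon^2)=O(\varepsilon\eta+\varepsilon^2).
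\]

(ii) Take $\mM$ and $\rho$ from Lemma~\ref{lem:pivot}, so that $\chi_\mM(t)=q(t)(t-d)-bh$. Put $\tilde p(t)=\rho^{-3}p(\rho t)$ and $\psi=\chi_\mM+\tilde p$. By Lemma~\ref{lem:form}, it suffices to write
\[
\psi(t)=\tilde q(t)(t-\tilde d)-\tilde b\tilde h
\]
with $\tilde q$ monic and $\tilde q,\tilde d,\tilde b,\tilde h$ within $O(\varepsilon)$ of $q,d,b,h$. Let $\tau=\max(|b|,|h|,\varepsilon)$. We have $\tilde p=O(\varepsilon)$, and Lemma~\ref{lem:adj} together with \eqref{eq:adjM} yields
\[
|\tilde p(d)|\lesssim\varepsilon\bigl(|\rho d-\mu_0|+\eta+\varepsilon\bigr)\lesssim\varepsilon\bigl(|q(d)|+\tau\bigr).
\]

We first choose $\tilde d=d+O(\varepsilon)$ so that
\[
\zeta:=\psi(\tilde d)+bh=q(\tilde d)(\tilde d-d)+\tilde p(\tilde d)=O(\varepsilon\tau).
\]
If $|q(d)|<\tau$, take $\tilde d=d$. Otherwise take $\tilde d=d-\tilde p(d)/q(d)$. Then $\tilde d-d=O(\varepsilon)$ and
\[
\zeta=q(d)(\tilde d-d)+\tilde p(d)+O(\varepsilon^2)=O(\varepsilon^2).
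\]

Next we arrange $\tilde b\tilde h=bh-\zeta$ by taking
\[
(\tilde b,\tilde h)=
\begin{cases}
(b-\zeta/h,\ h)&\text{if }\tau=|h|,\\
(b,\ h-\zeta/b)&\text{if }\tau=|b|,\\
((bh-\zeta)/\varepsilon,\ \varepsilon)&\text{if }\tau=\varepsilon.
\end{cases}
\]
In each case $b$ and $h$ change by $O(\varepsilon)$.

Now $\psi+\tilde b\tilde h$ vanishes at $\tilde d$, so it equals $\tilde q(t)(t-\tilde d)$. Here $\tilde q$ is the quotient of $\psi$ by $t-\tilde d$, and $q$ is the quotient of $\chi_\mM$ by $t-d$. Hence $\tilde q-q=O(\varepsilon)$. All choices lie in $\K$.
\end{proof}

\emph{Remark (correlated errors).} By part (i), errors $\delta J_2$ and $\delta J_3$ that come from one perturbation of size $O(u)$ satisfy $\mu_0\,\delta J_2+\delta J_3=O(u\eta+u^2)$. When $\eta$ is small, they must nearly cancel. For this reason we derive all invariants from one expansion of $\chi_\mS$ about $\mu_0$.

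\section{Invariants $J_2$ and $J_3$}

For any $\mu$ and $\mB=\mu\mI-\mS$ we have
\[
\chi_\mS(\mu+x)=x^3+3\mu x^2+gx+f,\qquad g=\tr\adj\mB,\quad f=\det\mB .
\]
At $\mu=\mu_0$, Theorem~\ref{thm:pert} asks for $f$ with error $O(u\eta+u^2)$. We obtain this without pivoting from Jacobi's identity $\adj\adj\mB=\det(\mB)\,\mB$, which also underlies determinant evaluation by condensation.

\begin{algorithm}[ht]
\caption{Evaluation of $J_2$ and $J_3$}\label{alg:J}
\begin{algorithmic}
\Require $\mA\in\K^{3\times3}$
\State $\mS=\dev\mA$ \Comment{From diagonal differences}
\State $\mu=-\inner{\mS^2}{\mS}/\inner\mS\mS$
\State $\mB=\mu\mI-\mS$, \quad $\mC=\adj\mB$ \Comment{Adjugates from $2\times2$ minors}
\State $g=\tr\mC$, \quad $f=\inner{\adj\mC}{\mB}/\inner\mB\mB$
\State $J_2=3\mu^2-g$, \quad $J_3=\mu(g-2\mu^2)-f$
\State \Return $J_2,J_3$ and $\mu,g,f$
\end{algorithmic}
\end{algorithm}

In this section and the next, $\mu,g,f$ denote the computed values. They define, in exact arithmetic, the cubic
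\begin{equation}\label{eq:psi}
\psi(t)=(t-\mu)^3+3\mu(t-\mu)^2+g(t-\mu)+f=t^3-P_2t-P_3,
\end{equation}
where $P_2=3\mu^2-g$ and $P_3=\mu g-2\mu^3-f$.

\begin{lemma}\label{lem:coef}
Let $\norm\mS=1$ and $\omega=\eta+u$. Then $\mu=\mu_0+O(u)$ and $|g|+|f|\lesssim\omega$, and $\psi-\chi_\mS$ is $O(u)$-admissible.
\end{lemma}

\begin{proof}
By \eqref{eq:dev}, $\mu=\mu_0+O(u)$ and $\widehat\mB=\mu\mI-(\mS+\mF)$ with $\norm\mF\lesssim u$. Since $\norm{\mu\mI-\mS}^2=3|\mu|^2+1$, we have $\norm{\widehat\mB}\asymp1$.

Let $\mC_0=\adj\widehat\mB$ be the exact adjugate. Lemma~\ref{lem:adj} gives $\norm{\mC_0}\lesssim\omega\lesssim1$, and the computed adjugate is $\widehat\mC=\mC_0+O(u)$. The entries of the adjugate are quadratic forms, so
\[
\fl(\adj\widehat\mC)=\adj\widehat\mC+O(u\omega^2)=\adj\mC_0+O(u\omega)=\det(\widehat\mB)\,\widehat\mB+O(u\omega).
\]
This matrix has norm $O(\omega^2)$. Therefore
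\[
f=\det\widehat\mB+O(u\omega),\qquad g=\tr\mC_0+O(u),\qquad 3\mu=\tr\widehat\mB+O(u),
\]
and $|f|+|g|\lesssim\omega$. The numbers $\det\widehat\mB$, $\tr\mC_0$ and $\tr\widehat\mB$ are the Taylor coefficients of $\chi_{\mS+\mF}$ at $\mu$. Thus $\psi-\chi_{\mS+\mF}$ is $O(u)$-admissible. So is $\chi_{\mS+\mF}-\chi_\mS$, by Theorem~\ref{thm:pert}(i).
\end{proof}

\emph{Remark (one division).} If only $J_3$ is wanted, one may use $J_3=\inner{\adj\adj\mS}{\mS}/\inner\mS\mS$. For $\norm\mS=1$, the same calculation bounds the error by $O(u\norm{\adj\mS}+u^2)$. By Lemma~\ref{lem:adj} at $t=0$, this is $O(u\norm{\mJ_{J_3}}+u^2)$. Theorem~\ref{thm:lower} will show that the division cannot be removed.

\section{Discriminant $\Delta$}

Substitution shows that the discriminant of \eqref{eq:psi} is
\begin{equation}\label{eq:disc}
\Delta_\psi=4P_2^3-27P_3^2=g^2(9\mu^2-4g)-27f(4\mu^3-2\mu g+f).
\end{equation}
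The terms $108\mu^6$ have cancelled in the second expression. We use it when $\mu$ dominates the other coefficients, and the first expression otherwise.

\begin{algorithm}[ht]
\caption{Evaluation of $\Delta$}\label{alg:D}
\begin{algorithmic}
\Require $J_2,J_3,\mu,g,f$ from Algorithm~\ref{alg:J}
\If{$|\mu g|+|f|<|\mu|^3$}
\State $\Delta=g^2(9\mu^2-4g)-27f(4\mu^3-2\mu g+f)$
\Else
\State $\Delta=4J_2^3-27J_3^2$
\EndIf
\State \Return $\Delta$
\end{algorithmic}
\end{algorithm}

For real data, Algorithms~\ref{alg:J} and~\ref{alg:D} together take roughly 200 arithmetic operations.

\begin{theorem}\label{thm:inv}
For every $\mA\in\K^{3\times3}$ there is a traceless $\mE\in\K^{3\times3}$ with $\norm\mE\lesssim u\norm{\dev\mA}$ such that Algorithms~\ref{alg:J} and~\ref{alg:D} return
\[
\widehat J_2=J_2(\mA+\mE)(1+\theta),\qquad \widehat J_3=J_3(\mA+\mE)(1+\theta'),\qquad \widehat\Delta=\Delta(\mA+\mE),
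\]
where $|\theta|,|\theta'|\lesssim u$.
\end{theorem}

\begin{proof}
We construct $\psi^*=t^3-P_2^*t-P_3^*\in\K[t]$ with discriminant $\widehat\Delta$, such that $\widehat J_k=P_k^*(1+O(u))$ and $\psi^*-\psi$ is $O(u)$-admissible. Lemma~\ref{lem:coef} and Theorem~\ref{thm:pert}(ii) then give $\mE$ with $\chi_{\mS+\mE}=\psi^*$. The coefficient of $t^2$ shows that $\tr\mE=0$. Put $\nu=|\mu g|+|f|$, so that $\nu\lesssim\omega$.

In the first branch, $\mu\ne0$ and $\nu\le1.1|\mu|^3$. Hence $|P_2|\asymp|\mu|^2$ and $|P_3|\asymp|\mu|^3$, and both are computed with relative error $O(u)$. Moreover,
\[
|\widehat\Delta-\Delta_\psi|\lesssim u\bigl(|\mu g|^2+|f||\mu|^3\bigr)\lesssim u|\mu|^3\nu .
\]
Set
\[
P_2^*=P_2,\qquad P_3^*=P_3\sqrt{1+\xi},\qquad \xi=\frac{\Delta_\psi-\widehat\Delta}{27P_3^2}.
\]
The discriminant of $\psi^*$ is $\widehat\Delta$. Since $|\xi|\lesssim u\nu/|\mu|^3\lesssim u$, we have $\widehat J_3=P_3^*(1+O(u))$. Also, $\psi^*-\psi$ is a constant of size $O(u\nu)=O(u\omega)$, which is $O(u)$-admissible.

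In the second branch, $|\mu|^3\lesssim\nu$, and $\widehat\Delta=4\widehat J_2^{\,3}(1+\theta_1)-27\widehat J_3^{\,2}(1+\theta_2)$ with $|\theta_i|\lesssim u$. Set $P_2^*=\widehat J_2(1+\theta_1)^{1/3}$ and $P_3^*=\widehat J_3(1+\theta_2)^{1/2}$. Then the discriminant is $\widehat\Delta$, and
\[
|P_2^*-P_2|\lesssim u(|\mu|^2+|g|),\qquad |P_3^*-P_3|\lesssim u(|\mu|^3+\nu).
\]
So $\psi^*-\psi$ is linear with slope $O(u)$, and its value at $\mu$ is $O(u(|\mu|^3+\nu))=O(u\omega)$. It is again $O(u)$-admissible.
\end{proof}

\begin{corollary}\label{cor:inv}
The evaluation of each $F\in\{J_2,J_3,\Delta\}$ is backward stable in the relative deviatoric sense. If $k\in\{2,3,6\}$ is the degree of $F$, then for every $\mA$,
\begin{equation}\label{eq:fwd}
|\widehat F-F|\lesssim u\norm{\mJ_F}\norm{\dev\mA}+u^2\norm{\dev\mA}^k .
\end{equation}
\end{corollary}

\begin{proof}
The factors $1+\theta$ and $1+\theta'$ are absorbed by multiplying $\mS+\mE$ by $(1+\theta)^{1/2}$ and $(1+\theta')^{1/3}$, respectively. Since $F$ is a homogeneous polynomial in $\mS$, Taylor expansion gives \eqref{eq:fwd}.
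\end{proof}

For $F=J_2$, \eqref{eq:fwd} is the bound of \cite[Theorem 3]{HZ}. For $J_3$ and $\Delta$ it is the bound that \cite[Lemmas 8 and 10]{HZ} derive for a hypothetical stable algorithm.

\section{Eigenvalues}

Algorithm~\ref{alg:eig} combines the invariants with the classical formulas. For real data, the second branch uses the real cube root and returns $z_2,z_3$ as a conjugate pair. We set $\operatorname{atan2}(0,0)=0$, and $v=0$ if $w=0$.

\begin{algorithm}[ht]
\caption{Evaluation of the eigenvalues of a $3\times3$ matrix}\label{alg:eig}
\begin{algorithmic}
\Require $I_1$, and $J_2,J_3,\Delta$ from Algorithms~\ref{alg:J} and~\ref{alg:D}
\If{$\K=\mathbb R$ and $\Delta\ge0$}
\State Evaluate $z_1,z_2,z_3$ by \eqref{eq:trig}
\Else
\State $\sigma=\pm\sqrt{-\Delta/27}$, with the sign that makes $\operatorname{Re}(\sigma\overline{J_3})\ge0$
\State $w=\sqrt[3]{(J_3+\sigma)/2}$, \quad $v=J_2/(3w)$
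\State $z_1=w+v$, \quad $z_{2,3}=-\frac12(w+v)\pm i\frac{\sqrt3}{2}(w-v)$
\EndIf
\State \Return $\lambda_k=I_1/3+z_k$ for $k=1,2,3$
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:eig}
For every $\mA\in\K^{3\times3}$ there are $\mE,\mE'\in\K^{3\times3}$ with
\[
\norm\mE\lesssim u\norm{\dev\mA},\qquad \norm{\mE'}\lesssim u\norm\mA,
\]
such that, with multiplicities, the computed $\widehat z_k$ are the eigenvalues of $\dev\mA+\mE$ and the computed $\widehat\lambda_k$ are the eigenvalues of $\mA+\mE'$.
\end{theorem}

\begin{proof}
Let $P_2^*,P_3^*$ be the invariants of the perturbed matrix in Theorem~\ref{thm:inv}, and let $z_k^*=O(1)$ be the eigenvalues of its deviator. Its discriminant is $\widehat\Delta$. So the exact formulas for the $z_k^*$ take the same branch as the algorithm, and their inputs differ from the computed ones by relative errors $O(u)$. We show that $\widehat z_k=z_k^*+O(u)$.

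In the first branch $P_2^*\ge0$, hence $\widehat J_2\ge0$. Relative errors $O(u)$ in the two arguments of $\operatorname{atan2}$ change the angle by $O(u)$, and the claim follows.

In the second branch, let $\sigma^*$ be the exact square root approximated by $\widehat\sigma$. The choice of sign gives $|P_3^*+\sigma^*|\ge\frac12(|P_3^*|+|\sigma^*|)$. If this quantity is zero, all exact and computed roots vanish. Otherwise the sum has relative error $O(u)$. Then $\widehat w=w^*(1+O(u))$ for an exact cube root $w^*$, and $\widehat v=v^*(1+O(u))$ for $v^*=P_2^*/(3w^*)$. The numbers $w^*,v^*$ are fixed linear combinations of the $z_k^*$, so they are $O(1)$. The claim follows again.

In both branches the reality conditions of Lemma~\ref{lem:schur} hold, and that lemma gives $\mE$. By \eqref{eq:dev},
\begin{equation}\label{eq:last}
\widehat\lambda_k=I_1/3+\widehat z_k+O\bigl(u(|I_1|+\norm\mS)\bigr).
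\end{equation}
A second application of Lemma~\ref{lem:schur} gives $\mE'$.
\end{proof}

\begin{corollary}\label{cor:eig}
Let $\mA=\mU\diag(\lambda_1,\lambda_2,\lambda_3)\mU^{-1}$ and $\kappa=\norm\mU_2\norm{\mU^{-1}}_2$. In a suitable order,
\[
|\widehat\lambda_k-\lambda_k|\lesssim u\bigl(|I_1|+\kappa\norm{\dev\mA}\bigr).
\]
\end{corollary}

\begin{proof}
By the Bauer--Fike theorem \cite{BF}, the eigenvalues of $\mS+t\mE$, $0\le t\le1$, stay in the discs of radius $\kappa\norm\mE$ about those of $\mS$. By continuity, each component of the union keeps its number of eigenvalues. Each component has diameter at most $6\kappa\norm\mE$. Now use \eqref{eq:last}.
\end{proof}

\emph{Remark (real spectra).} A matrix with real spectrum may be arbitrarily close to one with a nonreal pair, and the algorithm may return such a pair. If the spectrum is known to be real, the sorted real parts of the output satisfy the bound of Corollary~\ref{cor:eig}.

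\section{Division-free evaluation of the invariants}\label{sec:divfree}

In this section $\mA$ is real and diagonalizable with real spectrum, and $\kappa$ is the infimum of $\norm\mU_2\norm{\mU^{-1}}_2$ over its eigenbases $\mU$.

\subsection{The algorithms of Habera and Zilian}

Algorithms 2, 5 and 8 of \cite{HZ} evaluate $J_2$, $J_3$ and $\Delta$ as homogeneous polynomials in the off-diagonal entries and the diagonal differences of $\mA$. The discriminant is evaluated as
\begin{equation}\label{eq:sop}
\Delta=\sum_{i=1}^{14}w_i\,r_i(\mA)\,r_i(\mA^\T),
\end{equation}
with fixed integers $w_i$. This is the Cauchy--Binet expansion of Parlett's determinant. Up to sign, each $r_i(\mA)$ is a $3\times3$ minor of the $9\times3$ matrix $[\operatorname{vec}\mI,\operatorname{vec}\mA,\operatorname{vec}\mA^2]$.\footnote{In the arXiv version of \cite{HZ}, the term $M_{02}M_{21}d_2$ of $r_{10}$ is printed with a minus sign. In the minor it has a plus sign, which is what we use.} We take the eigenvalues to be computed from \eqref{eq:trig}, with negative computed values of $J_2$ or $\Delta$ replaced by zero.

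\begin{theorem}\label{thm:HZ}
For real diagonalizable $\mA$ with real spectrum, these algorithms satisfy
\begin{align*}
|\widehat J_3-J_3|&\lesssim\kappa^2u\norm{\mJ_{J_3}}\norm{\dev\mA},\\
|\widehat\Delta-\Delta|&\lesssim\kappa^4u\norm{\mJ_\Delta}\norm{\dev\mA}+u^2\norm{\dev\mA}^6,\\
|\widehat\lambda_k-\lambda_k|&\lesssim u\bigl(|I_1|+\kappa^4\norm{\dev\mA}\bigr).
\end{align*}
In particular, they are forward stable for matrices with bounded $\kappa$.
\end{theorem}

\begin{proof}
Let $z_1\le z_2\le z_3$ be the eigenvalues of $\mS$, let $s=z_3-z_1$, and let $\gamma$ be the smaller of the two gaps. With $\norm\mS=1$,
\[
\kappa^{-1}\lesssim s\lesssim1,\qquad J_2\asymp s^2,\qquad \Delta\asymp\gamma^2s^4,\qquad
\eta\le\norm{(\mS-z_1\mI)(\mS-z_3\mI)}\lesssim\kappa\gamma s .
\]
The last estimate uses that $\eta$ is the distance from $\mS^2$ to the span of $\mI$ and $\mS$. All off-diagonal entries and diagonal differences are $O(1)$. Hence $J_2$, $J_3$ and each $r_i$ are computed with absolute error $O(u)$.

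The squares of the eigenvalues of $\dev(\mS^2)$ sum to $\frac23J_2^2$. Therefore
\begin{equation}\label{eq:jac}
\norm{\mJ_{J_3}}\gtrsim s^2\gtrsim\kappa^{-2},
\end{equation}
which proves the first bound.

Column operations turn $[\operatorname{vec}\mI,\operatorname{vec}\mA,\operatorname{vec}\mA^2]$ into $[\operatorname{vec}\mI,\operatorname{vec}\mS,\operatorname{vec}\mR]$ without changing its maximal minors. So $r_i(\mA)$ and $r_i(\mA^\T)$ are $O(\eta)$, and \eqref{eq:sop} gives
\begin{equation}\label{eq:soperr}
|\widehat\Delta-\Delta|\lesssim u\eta+u^2\lesssim u\kappa\gamma s+u^2 .
\end{equation}
The matrix $\mJ_\Delta^\T$ is a polynomial in $\mS$. Its eigenvalues are the partial derivatives of $\prod_{i<j}(z_i-z_j)^2$. If $\gamma>0$, the derivative with respect to $z_1$ or $z_3$ has modulus at least $2\Delta/\gamma$. Thus $\norm{\mJ_\Delta}\gtrsim\gamma s^4\gtrsim\kappa^{-3}\gamma s$, which proves the second bound.

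For $x,y\ge0$, the number $e=|\sqrt x-\sqrt y|$ satisfies $e\max(e,\sqrt y)\le|x-y|$. By \eqref{eq:soperr}, the error in $\sqrt\Delta$ is therefore $O(u\kappa/s)$. Likewise the error in $\sqrt{J_2}$ is $O(u/s)$. The vector $(27J_3,\sqrt{27\Delta})$ has length $\asymp s^3$ and stays in the closed upper half-plane, so the error in $\varphi$ is $O(u\kappa/s^4)$. The error in $z_k$ is then $O(u/s+u\kappa/s^3)=O(u\kappa^4)$. Adding $I_1/3$ gives the third bound.
\end{proof}

\subsection{Necessity of division}

A \emph{division-free algorithm} is a finite decision tree that adds, subtracts, multiplies and negates input entries, real constants and earlier results, and branches on signs. The tree and its constants do not depend on $u$. Every addition, subtraction and multiplication has its own arbitrary error $|\delta_j|\le u$, and there are no fused operations. This is the model in which Demmel, Dumitriu and Holtz \cite{DDH} study high relative accuracy. We show that even the much weaker bound \eqref{eq:fwd} is out of reach in it.

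\begin{theorem}\label{thm:lower}
For every division-free algorithm with output $\widehat J_3$ there are $c>0$ and real matrices $\mA$, with distinct real eigenvalues and arbitrarily large $\kappa$, such that
\[
\liminf_{u\to0}\ \frac1u\sup_{|\delta_j|\le u}|\widehat J_3-J_3(\mA)|\ \ge\ c\,\kappa^2\norm{\mJ_{J_3}}\norm{\dev\mA}.
\]
In particular, no such algorithm is backward stable in the relative deviatoric sense, and the exponent $2$ in Theorem~\ref{thm:HZ} is optimal among these algorithms.
\end{theorem}

Let $V$ be the set of matrices $m\mI+\mathbf x(\mathbf x\times\mathbf y)^\T$ with $m\in\mathbb R$ and $\mathbf x,\mathbf y\in\mathbb R^3$. These are the matrices whose deviator is nilpotent of rank at most one. Let $\pp$ be the ideal of real polynomials in the entries of $\mA$ that vanish on $V$. It is prime, because $V$ is the image of a polynomial map. It contains $J_3$ and all first partial derivatives of $J_3$, because $\mS^2=0$ on $V$.

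The set $V$ is a cone that spans $\mathbb R^{3\times3}$. So elements of $\pp$ have no terms of degree below two, and elements of $\pp^2$ have none of degree below four. Hence
\begin{equation}\label{eq:notin}
J_3\notin\pp^2 .
\end{equation}
This parallels the classical difference between symbolic and ordinary powers of determinantal ideals \cite{DEP}. We combine it with the adjoint expansion of rounding errors \cite{Linnainmaa}.

\begin{lemma}\label{lem:slp}
Let $Y(\mA,\delta)$ be the output of a division-free algorithm without branches, with $Y(\mA,0)=J_3(\mA)$ identically. Then $\frac{\partial Y}{\partial\delta_j}(\mA,0)\notin\pp$ for some $j$.
\end{lemma}

\begin{proof}
Regard the nine inputs, the constants and the operations as nodes. Let $v_j$ be the polynomial computed at node $j$ when $\delta=0$. Consider the linearized program with sources $e_j$:
\[
x_j=e_j\ \text{ at inputs and constants},\qquad
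x_j=x_k\pm x_l+e_j\ \text{ if }v_j=v_k\pm v_l,
\]
\[
x_j=-x_k+e_j\ \text{ if }v_j=-v_k,\qquad
x_j=v_kx_l+v_lx_k+e_j\ \text{ if }v_j=v_kv_l .
\]
Its output is $\sum_ja_je_j$ for certain polynomials $a_j$. At an input, $a_j$ is a partial derivative of $J_3$ and lies in $\pp$. At a rounded operation, $\frac{\partial Y}{\partial\delta_j}(\mA,0)=a_jv_j$. Suppose that all these products lie in $\pp$.

Choose an $\mathbb R$-linear projection $L$ of the polynomial ring onto $\pp$ with $L(1)=0$. Set $x_j=Lv_j$, and define the $e_j$ by the recurrences. Then every $e_j$ lies in $\pp$, and
\[
J_3=LJ_3=\sum_ja_je_j .
\]
By linearity, $e_j=0$ at constants, sums, differences and negations. At inputs, $a_je_j\in\pp^2$. At a product we have $a_jv_kv_l\in\pp$, so one of the three factors lies in $\pp$. If it is $a_j$, then $a_je_j\in\pp^2$. If it is, say, $v_k$, then $Lv_k=v_k$ and $Lv_j=v_kv_l$, so $e_j=-v_kLv_l\in\pp^2$. Thus $J_3\in\pp^2$, which contradicts \eqref{eq:notin}.
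\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Each leaf $\ell$ of the tree has an output polynomial $Y_\ell(\mA,\delta)$. Call the leaf \emph{exact} if $Y_\ell(\cdot,0)=J_3$, and put
\[
\Lambda_\ell(\mA,\xi)=\sum_j\xi_j\frac{\partial Y_\ell}{\partial\delta_j}(\mA,0).
\]
For an exact leaf, Lemma~\ref{lem:slp} shows that $\Lambda_\ell$ is a nonzero polynomial in $\xi$ and the parameters of $V$. We can therefore fix a nonscalar $\mA_0\in V$ and $\xi$ with $|\xi_j|\le1$ at which all these polynomials are nonzero. Then $|\Lambda_\ell(\mA,\xi)|\ge c_0>0$ for all exact leaves and all $\mA$ near $\mA_0$.

Write $\mA_0=m\mI+\mX\mathbf e_1\mathbf e_2^\T\mX^{-1}$. For small $t>0$ put
\[
\mA_t=\mA_0+t\,\mX\diag(1,-1,0)\mX^{-1}.
\]
The eigenvalues of $\mA_t$ are $m$ and $m\pm t$, and $(\dev\mA_t)^2=t^2\mX\diag(1,1,0)\mX^{-1}$. An eigenbasis consists of $\mX\mathbf e_1$, $\mX(\mathbf e_1-2t\mathbf e_2)$ and $\mX\mathbf e_3$. Hence, for a constant $C_1$ depending only on $\mX$,
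\[
\kappa<C_1/t,\qquad \norm{\mJ_{J_3}}<C_1t^2,\qquad 1/C_1<\norm{\dev\mA_t}<C_1 .
\]
These inequalities persist for $\mA$ close to $\mA_t$. Choose such an $\mA$, with distinct real eigenvalues, for which $Y_\ell(\mA,0)\ne J_3(\mA)$ at every leaf that is not exact.

Now take $\delta=u\xi$. Every tested quantity is a polynomial in $u$, so the algorithm reaches the same leaf for all small $u$. If this leaf is not exact, the error tends to a nonzero limit. If it is exact, the error divided by $u$ tends to $|\Lambda_\ell(\mA,\xi)|\ge c_0$. Since $\kappa^2\norm{\mJ_{J_3}}\norm{\dev\mA}\le C_1^4$, the stated inequality follows. Finally, \eqref{eq:jac} shows that $\kappa\to\infty$ as $t\to0$.
\end{proof}

\section{Application: eigenvalues of $4\times4$ matrices}\label{sec:four}

We now work over $\mathbb C$. The plan is to find one eigenvalue with small backward error, deflate it, and apply Algorithm~\ref{alg:eig}.

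We use standard facts about Householder reflections \cite[Chapter 19]{Higham}. Applying a bounded number of them is equivalent to applying an exactly unitary matrix to data with normwise relative error $O(u)$. In particular, let $\mX$ have order $n\le4$, with $\norm\mX,|t|\lesssim1$. QR factorization with column pivoting gives
\[
(\mX-t\mI+\mF)\boldsymbol\Pi=\mQ\mathbf T,\qquad \norm\mF\lesssim u,
\]
with $\mQ$ unitary and $\mathbf T$ upper triangular. Pivoting, with column norms recomputed at each step, ensures $|T_{kj}|\le2|T_{ii}|$ for $k,j\ge i$. Hence $|T_{nn}|\lesssim\sigma_{\min}(\mX-t\mI)+u$. The last row of $\mQ^*\mX\mQ$ is $t\mathbf e_n^\T+O(|T_{nn}|+u)$. To \emph{deflate at $t$} means to form $\mQ^*\mX\mQ$ and replace its last row by $t\mathbf e_n^\T$. This has backward error $O(|T_{nn}|+u)$.

We also need a normwise stable version of Ferrari's method.

\begin{lemma}\label{lem:quartic}
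Given $y^4+\sum_{k=1}^4a_ky^{4-k}$, let $\varrho=\max_k|a_k|^{1/k}$. A bounded number of arithmetic operations, comparisons, and square and cube roots produces $y_1,\dots,y_4$ with
\[
\prod_{j}(y-y_j)=y^4+\sum_{k=1}^4\bigl(a_k+O(u\varrho^k)\bigr)y^{4-k}.
\]
In particular, $\max_j|y_j|\asymp\varrho$.
\end{lemma}

\begin{proof}
Assume $\varrho=1$. The shift $y=z-a_1/4$ gives $z^4+p_2z^2+p_3z+p_4$, with coefficient errors $O(u)$. Adding the shift back to bounded roots also changes the coefficients by $O(u)$. It therefore suffices to treat the shifted quartic. If all $p_k$ vanish, its roots are zero. Otherwise we scale it so that $\max_k|p_k|^{1/k}\asymp1$.

Apply Algorithm~\ref{alg:eig} to the companion matrix of the resolvent
\[
G(Y)=Y^3+2p_2Y^2+(p_2^2-4p_4)Y-p_3^2 .
\]
By Theorem~\ref{thm:eig}, the results are the roots of $G+O(u)$. The three lower coefficients of $G$ cannot all be small, so the largest computed root $Y$ has $|Y|\asymp1$ and $G(Y)=O(u)$. With $s=\sqrt Y$,
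\[
\prod_\pm\Bigl(z^2\pm sz+\frac{p_2+Y}{2}\mp\frac{p_3}{2s}\Bigr)=z^4+p_2z^2+p_3z+p_4+\frac{G(Y)}{4Y}.
\]
The coefficients of the two quadratics are $O(1)$ and are computed with errors $O(u)$. For $z^2+\beta z+\gamma$, the computed square root $\zeta$ satisfies $\zeta^2=\beta^2/4-\gamma+O(u)$. So the computed roots $-\beta/2\pm\zeta+O(u)$ belong to a quadratic within $O(u)$ of the given one.
\end{proof}

Suppose that $\mM$ has the form \eqref{eq:M} with $\mD=\left[\begin{smallmatrix}d_1&e\\0&d_2\end{smallmatrix}\right]$. Then \eqref{eq:chi} reads
\begin{equation}\label{eq:Phi}
\Phi(t)=q(t)(t-d_1)(t-d_2)-\alpha_1(t-d_2)-\alpha_2(t-d_1)-\alpha_3,
\end{equation}
where $\alpha_1=b_1h_1$, $\alpha_2=b_2h_2$ and $\alpha_3=eb_1h_2$. The three $\alpha_i$ can be given independent relative perturbations, through $h_1$, $b_2$ and $e$ respectively. This is what makes Algorithm~\ref{alg:four} work.

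\begin{algorithm}[ht]
\caption{Evaluation of the eigenvalues of a $4\times4$ matrix}\label{alg:four}
\begin{algorithmic}[1]
\Require $\mA\in\mathbb C^{4\times4}$
\State Reduce $\mS=\dev\mA$ to $\rho\mM$ by two reflections, using the best vector of Lemma~\ref{lem:pivot}.
\State Deflate $\mD$ at $\frac12(D_{11}+D_{22})+\sqrt{\frac14(D_{11}-D_{22})^2+D_{12}D_{21}}$, and update $\mM$.
\State Compute $q$, $\mathbf b$ and $\alpha_1,\alpha_2,\alpha_3$.
\For{$i=1,2$}
\State Expand \eqref{eq:Phi} as $c_0+c_1x+c_2x^2+c_3x^3+x^4$, where $x=t-d_i$.
\State If $c_0=0$, set $t_i=d_i$. Otherwise apply Lemma~\ref{lem:quartic} to $y^4+(c_1y^3+c_2y^2+c_3y+1)/c_0$,
\Statex \hspace{\algorithmicindent}take the root $y_1$ of largest modulus, and set $t_i=d_i+1/y_1$.
\EndFor
\State Set $t_3=(d_1+d_2)/2$. Deflate $\mM$ at the $t_i$, $i\in\{1,2,3\}$, that gives the smallest $|T_{44}|$.
\State Apply Algorithm~\ref{alg:eig} to the remaining $3\times3$ block.
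\State Multiply the four values by $\rho$ to obtain $z_k$, and \Return $\lambda_k=\tr(\mA)/4+z_k$.
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:four}
For every $\mA\in\mathbb C^{4\times4}$, Algorithm~\ref{alg:four} uses a bounded number of arithmetic operations, comparisons, and square and cube roots. There are $\mE,\mE'\in\mathbb C^{4\times4}$ with $\norm\mE\lesssim u\norm{\dev\mA}$ and $\norm{\mE'}\lesssim u\norm\mA$ such that, with multiplicities, the $\widehat z_k$ are the eigenvalues of $\dev\mA+\mE$ and the $\widehat\lambda_k$ are those of $\mA+\mE'$.
\end{theorem}

\begin{proof}
By Lemma~\ref{lem:pivot}, line 1 has $|\rho|\asymp1$ and backward error $O(u)$. In line 2, the errors in the square root amount to relative changes $O(u)$ in $D_{11}-D_{22}$ and $D_{12}$. So the computed value is within $O(u)$ of an eigenvalue of $\mD+O(u)$, and this deflation has backward error $O(u)$.

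Let $\mM$ now be the computed matrix, and let $\Phi$ be defined by \eqref{eq:Phi} with the computed $q$ and $\alpha_i$. By Lemma~\ref{lem:form}, $\Phi$ is the characteristic polynomial of a matrix $\mM+O(u)$. Put
\[
W(t)=|t-d_1||t-d_2|+|\alpha_1||t-d_2|+|\alpha_2||t-d_1|+|\alpha_3| .
\]
Call $t$ \emph{good} if $|\Phi(t)|\lesssim uW(t)$. A good $t$ becomes an exact root after a change $O(u)$ in the constant term of $q$ and relative changes $O(u)$ in the $\alpha_i$. By Lemma~\ref{lem:form}, it then satisfies $\sigma_{\min}(\mM-t\mI)\lesssim u$.

We claim that one of $t_1,t_2,t_3$ is good. Here the $t_i$ are formed exactly from the computed $d_i$ and $y_1$. Let $\ell=|d_1-d_2|$, and let $\Phi_i(t)$ be the polynomial with the coefficients computed in line 5. For $x=t-d_1$ with $|x|\lesssim1$, termwise estimation of the rounding errors in
\[
q(d_1+x)\,x\,(x+d_1-d_2)-\alpha_1(x+d_1-d_2)-\alpha_2x-\alpha_3
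\]
gives
\begin{equation}\label{eq:W1}
|\Phi_1(t)-\Phi(t)|\lesssim uW_1(t),\qquad W_1(t)=(|x|+\ell)(|x|+|\alpha_1|)+|\alpha_2||x|+|\alpha_3| .
\end{equation}
Also $|c_0|\lesssim|\alpha_1|\ell+|\alpha_3|\le W_1(t)$. If $c_0\ne0$, Lemma~\ref{lem:quartic} gives $|y_1|\gtrsim|c_0|^{-1/4}\gtrsim1$ and
\begin{equation}\label{eq:rev}
\Phi_1(t)=c_0\Bigl(\prod_{j=1}^4(1-y_jx)+O\Bigl(u\sum_{k=1}^4|y_1x|^k\Bigr)\Bigr).
\end{equation}
Whether or not $c_0=0$, it follows that $|t_1|\lesssim1$ and $|\Phi_1(t_1)|\lesssim u|c_0|$. Hence $|\Phi(t_1)|\lesssim uW_1(t_1)$.

If $|t_1-d_2|\ge\ell/20$, then $|t_1-d_1|+\ell\le41|t_1-d_2|$. So $W_1(t_1)\le41W(t_1)$, and $t_1$ is good. Symmetrically, $t_2$ is good if $|t_2-d_1|\ge\ell/20$.

Suppose that both conditions fail. Then $\ell>0$, $c_0\neq0$ and $|y_1|\ell\le20/19$. At $t=d_2$ we have $|1-y_1x|=|y_1||t_1-d_2|\le1/19$, and the other three factors in \eqref{eq:rev} have modulus at most $39/19+O(u)$. Since $39^3/19^4<0.46$ and $c_0=\Phi_1(d_1)$,
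\[
|\Phi_1(d_2)|\le\tfrac12|\Phi_1(d_1)|,\qquad |\Phi_1(t_3)|\lesssim|\Phi_1(d_1)| .
\]
Symmetrically, $|\Phi_2(d_1)|\le\frac12|\Phi_2(d_2)|$. At the points $d_1,d_2,t_3$, the error bound \eqref{eq:W1} and its analogue for $\Phi_2$ are $O(uW(t_3))$. Therefore
\[
|\Phi(d_2)|\le\tfrac12|\Phi(d_1)|+O(uW(t_3)),\qquad |\Phi(d_1)|\le\tfrac12|\Phi(d_2)|+O(uW(t_3)).
\]
Adding these shows that $\Phi(d_1)=O(uW(t_3))$. Hence $\Phi(t_3)=O(uW(t_3))$, and $t_3$ is good. This proves the claim.

Rounding the $t_i$ changes $\sigma_{\min}(\mM-t_i\mI)$ by $O(u)$. So the smallest $|T_{44}|$ is $O(u)$, and the deflation of $\mM$ has backward error $O(u)$. Theorem~\ref{thm:eig} applies to the remaining block. Lemma~\ref{lem:schur} absorbs the roundings in the last line.
\end{proof}

\section{Conclusion}

In the standard floating-point model, the eigenvalues of every real or complex $3\times3$ matrix can be evaluated in closed form with a backward error of order $u$, whatever the conditioning of the eigenbasis. The method expands the characteristic polynomial about the point \eqref{eq:mu}, evaluates one determinant through the adjugate of the adjugate, and chooses between two expressions for the discriminant. The result extends to order four with a complex backward error. The earlier algorithms of \cite{HZ} are forward stable for well-conditioned eigenbases, and their loss of accuracy in $J_3$ is shared by every division-free algorithm in the model of Section~\ref{sec:divfree}.

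We have not computed the absolute constants, and we report no numerical experiments or timings. We do not claim that the exponent $4$ in Theorem~\ref{thm:HZ} is sharp. It would also be useful to have a version of Algorithm~\ref{alg:four} that keeps the backward error real for real data.

\end{document}
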